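# LOWER BOUNDS FOR THE HALF-SPACE RESIDUAL OF MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast a first-order method can reduce the half-space residual of a monotone Lipschitz variational inequality over $C=\{c\le 0\}$, where $c$ is convex with Lipschitz gradient. Zhang, Yang and Zhang proved the best-iterate rate $O(N^{-1/2})$ under the condition $\|F\|\le M\|c'\|$ on $\partial C$, and asked how this condition can be weakened. We consider the worst case over problems with fixed constants in an infinite-dimensional Hilbert space. We prove that no first-order method, deterministic or randomized, improves their rate. Under the weaker condition $\min\{\|F\|,\|F\|^q\}\le M\|c'\|$ with $M,q\ge1$, that rate remains attainable if and only if $q\le2$. More precisely, up to logarithmic factors, a small residual $\varepsilon$ costs $\varepsilon^{-2}+\sqrt M\varepsilon^{-q}$ queries from an arbitrary starting point and $\varepsilon^{-1}+\sqrt M\varepsilon^{-q/2}$ queries from a feasible one.

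**Key words:** *variational inequality problem, monotone mapping, relaxed projection, oracle complexity, lower bound*

**Mathematics Subject Classification:** *65K15, 47J20, 90C60, 68Q25*

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $F:\mathcal H\to\mathcal H$ a mapping. Let $c:\mathcal H\to\mathbb R$ be convex and differentiable, with $C:=\{x\mid c(x)\le0\}$ nonempty. The variational inequality problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Projection methods for (1.1) are expensive when $P_C$ has no closed form. Fukushima [7] therefore projected onto the half-space

$$C(x):=\{y\in\mathcal H\mid c(x)+\langle c'(x),y-x\rangle\le0\}\supseteq C.$$

Censor, Gibali and Reich [4] combined this idea with the extragradient method. Cao and Guo [3] proved convergence of an inertial version whose step size depends on a solution. He and Wu [10] and Zhang, Yang and Zhang [23] used instead the boundary condition

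$$\|F(x)\|\le M'\|c'(x)\|,\quad\forall x\in\partial C.\tag{1.2}$$

The algorithm of [23] is an inertial form of Tseng's method [16] with one half-space projection. Its progress is measured by the residual $\|x-P_{C(x)}(x-\lambda F(x))\|$. If $F$ is monotone and $F$, $c'$ are Lipschitz continuous, the smallest of the first $N$ residuals is $O(N^{-1/2})$ [23, Theorem 3.8]. That paper ends by asking how (1.2) can be weakened or removed.

Other results suggest that this rate could be improved. With exact projections, anchoring gives residuals of order $1/N$ [20, 2], and the $N^{-1/2}$ lower bound of [8] applies only to stationary methods. Smooth convex minimization with functional constraints takes $O(\varepsilon^{-1/2})$ queries [24]. For variational inequalities with such constraints, primal methods are developed in [22]. Wu, Luo and Ouyang [18] treat weak solutions with $O(\varepsilon^{-1})$ operator evaluations and $O(\varepsilon^{-1/2})$ constraint gradients. Yao, Jolaoso, Shehu and Yao [19] give lower bounds for a class of methods with linearized constraints: $\Omega(\varepsilon^{-1})$ for a fixed Lipschitz constant, and $\Omega(\varepsilon^{-2})$ when that constant grows like $1/\varepsilon$. These works on functional constraints use a gap and the violation $\max\{c,0\}$. They do not determine the behaviour of the half-space residual, which measures infeasibility by $\max\{c,0\}/\|c'\|$.

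In this paper we determine the worst-case complexity of this residual in infinite dimension, up to logarithmic factors. We normalize both Lipschitz constants, the parameter $\lambda$ and the bound on the initial distance to a solution to $1$. We also relax (1.2) to

$$\min\{\|F(x)\|,\|F(x)\|^q\}\le M\|c'(x)\|,\quad\forall x\in\partial C,\tag{1.3}$$

where $M,q\ge1$. The number of queries needed for a small residual $\varepsilon$ is as follows, up to constants depending on $q$.

| Starting point | Lower bound (randomized methods) | Upper bound (deterministic method) |
|---|---|---|
| arbitrary | $\varepsilon^{-2}+\sqrt M\,\varepsilon^{-q}\ln^{-q/2}(M/\varepsilon)$ | $\varepsilon^{-2}+\sqrt M\,\varepsilon^{-q}\ln(2M)$ |
| feasible | $\varepsilon^{-1}+\sqrt M\,\varepsilon^{-q/2}$ | $(\varepsilon^{-1}+\sqrt M\,\varepsilon^{-q/2})\ln(M/\varepsilon)$ |

For fixed $M$, the rate of [23] is therefore optimal, and it remains attainable exactly when $q\le2$. The dependence on $M$ can be improved. For $q=1$, the estimate of [23] gives $O(M^2\varepsilon^{-2})$ iterations, whereas the complexity is $\varepsilon^{-2}+\sqrt M/\varepsilon$ up to logarithms.

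Our lower bounds start from known tools: the maximum function of Nemirovski and Yudin [12], its local smoothing [9], and random orthonormal frames [17, 6]. The main new construction is Lemma 3.10. It gives the term $\sqrt M\varepsilon^{-q}$, where the usual construction gives $\sqrt M\varepsilon^{-q/2}$. The inner loop of our algorithm adapts the accelerated mirror-prox method [5], with a linearized maximum as in [13, Section 2.3] and with restarts [15].

## 2 Preliminaries

We write $[t]_+:=\max\{t,0\}$, $B(x,t)$ for a closed ball, and $N_C$ for the normal cone. If $x\in\partial C$, then $c(x)=0$. If also $c'(x)\neq0$, then $N_C(x)=\{\eta c'(x)\mid\eta\ge0\}$. Since $C\ne\emptyset$, we have $C(x)=\mathcal H$ whenever $c'(x)=0$.

**Definition 2.1.** The half-space residual is $R_\lambda(x):=\|x-P_{C(x)}(x-\lambda F(x))\|$, $\lambda>0$. We put $R:=R_1$.

If $R(x)=0$, then $x$ solves (1.1). The usual monotonicity of projection residuals in the step size gives

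$$\min\{1,\lambda\}R\le R_\lambda\le\max\{1,\lambda\}R.\tag{2.1}$$

**Definition 2.2.** A query at $x$ returns $(F(x),c(x),c'(x))$. A *method* generates queries $x_1,x_2,\dots$, each a Borel function of a random seed and the earlier answers. An output point counts as a query.

**Lemma 2.3.** *For every $x\in\mathcal H$ the following hold:*

(i) *$R(x)=\|F(x)+\eta c'(x)\|$ for some $\eta\ge0$, and $c(x)\le R(x)\|c'(x)\|$.*

(ii) *$R(x)\le\|F(x)\|+\operatorname{dist}(x,C(x))$.*

(iii) *If $c'(x)\ne0$, then $R(x)\le\|F(x)+\eta c'(x)\|+|c(x)|/\|c'(x)\|$ for every $\eta\ge0$.*

*Proof.* The point $P_{C(x)}(x-F(x))$ has the form $x-F(x)-\eta c'(x)$ with $\eta\ge0$ and lies in $C(x)$. This gives (i). For any $\eta\ge0$, nonexpansiveness yields

$$R(x)\le\|F(x)+\eta c'(x)\|+\|x-P_{C(x)}(x+\eta c'(x))\|.$$

Taking $\eta=0$ gives (ii). If $c'(x)\neq0$, the last projection lies on the segment from $x$ to its nearest point in $\partial C(x)$, which gives (iii). □

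**Lemma 2.4** (see [1]). *Let $g$ be convex and $K$-Lipschitz, let $t>0$, and let $g_t(x):=\min_y\{g(y)+\|x-y\|^2/(2t)\}$. Then $g_t$ is convex and differentiable, $g_t'$ is $1/t$-Lipschitz, the minimizer is $x-tg_t'(x)$, and*

$$\|g_t'\|\le K,\qquad\max\{\inf g,\ g-tK^2/2\}\le g_t\le g.$$

The minimizer lies in $B(x,tK)$. Hence two convex $K$-Lipschitz functions that agree on this ball have envelopes with the same value and gradient at $x$. In particular, if $g$ is affine on this ball, then $g_t'(x)$ is its slope. We call this property *locality*.

**Lemma 2.5** (cf. [16]). *Let $E:\mathcal H\to\mathcal H$ be $L$-Lipschitz, $\Phi$ continuous and convex, and $\gamma>0$. Let $y$ minimize $\gamma\langle E(z),\cdot\rangle+\gamma\Phi+\frac12\|\cdot-z\|^2$, and put $z^+:=y+\gamma(E(z)-E(y))$. Then, for every $p$,*

$$2\gamma\big[\langle E(y),y-p\rangle+\Phi(y)-\Phi(p)\big]\le\|z-p\|^2-\|z^+-p\|^2-(1-\gamma^2L^2)\|y-z\|^2.$$

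*Proof.* We have $(z-z^+)/\gamma\in E(y)+\partial\Phi(y)$. So the left side is at most

$$2\langle z-z^+,y-p\rangle=\|z-p\|^2-\|z^+-p\|^2-\|z-y\|^2+\|z^+-y\|^2,$$

and $\|z^+-y\|\le\gamma L\|z-y\|$. □

## 3 Lower Bounds

Fix $M\ge1$ and $q\ge1$. The starting point is the origin, and we impose the following conditions.

**Assumption 3.1.** Problem (1.1) has a solution $x^*$ with $\|x^*\|\le1$.

**Assumption 3.2.** On $\mathcal H$, the mapping $F$ is monotone and $1$-Lipschitz, $c$ is convex, and $c'$ is $1$-Lipschitz.

**Assumption 3.3.** Condition (1.3) holds.

Let $\mathcal P(M,q)$ be the class of these problems, and $\mathcal P_0(M,q)$ the subclass with $0\in C$. A method may depend on $M$, $q$ and the query budget.

**Remark 3.4.** Suppose $F$ and $c'$ have Lipschitz constants $L$ and $L_1$, condition (1.2) holds, and a solution lies within distance $D$ of $x_1$. Passing to $F(x_1+D\,\cdot)/(LD)$ and $c(x_1+D\,\cdot)/(L_1D^2)$ gives a problem in $\mathcal P(M,1)$ with $M=\max\{1,M'L_1/L\}$. On this class, the step sizes of [23, Algorithm 3.1] are at least a constant multiple of $1/M$. By (2.1), [23, Theorem 3.8] then gives $R\le\varepsilon$ within $O(M^2\varepsilon^{-2})$ iterations.

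In the rest of this section $\mathcal H=\mathbb R\times\ell^2$, and points are written $x=(s,u)$.

### 3.1 A hidden convex function

Fix an integer $N\ge1$ and put

$$a:=\frac1{3\sqrt N},\qquad\nu:=\frac a{40N},\qquad\delta:=\frac{\nu a}8=\frac1{2880N^2},\qquad a_j:=a-10j\nu.$$

Thus $a/2\le a_j<a$ for $1\le j\le2N$. A *frame* is an orthonormal system $v_1,\dots,v_{2N}$ in $\ell^2$. Given a frame, define

$$g(u):=\max\Big\{0,\ 2\|u\|-1,\ \max_{j\le2N}\big(a_j-\langle v_j,u\rangle\big)\Big\},\qquad h:=\nu g_\nu,$$

$$\bar u:=a\sum_{j\le2N}v_j,\qquad v:=\frac1{\sqrt N}\sum_{j>N}v_j.$$

Then $\|\bar u\|<1/2$ and $\|v\|=1$. We say that $u$, or $(s,u)$, has *level $k$* if $|\langle v_j,u\rangle|\le\nu\|u\|$ for all $j\ge k$. A point of level $N$ is called *uninformed*. Every point of level $k\le N$ is uninformed.

**Lemma 3.5.** *The function $h$ is convex and nonnegative, $h'$ is $1$-Lipschitz, and the following hold:*

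(i) *$h(\bar u)=0$, $h(0)\le8\delta$ and $\|h'\|\le\min\{2\nu,\sqrt{2h}\}$. If $\|u\|\ge1$, then $h(u)\ge\nu/2$.*

(ii) *If $u$ has level $k$, then $h(u)$ and $h'(u)$ are unchanged when the terms with $j>k$ are deleted from $g$.*

(iii) *If $u$ is uninformed, then $h(u)\ge5\delta$, $\|h'(u)\|\ge\delta$ and $\langle v,u\rangle\le\|u\|/120$.*

(iv) *If $h(u)\le\delta$, then $\|u\|\le2/3$ and $\langle v,u\rangle\ge1/12$.*

*Proof.* The function $g$ is convex, nonnegative and $2$-Lipschitz, with $g(\bar u)=0$ and $g(0)\le a$. Lemma 2.4 gives the opening assertions, the bound $\|h'\|\le2\nu$, and

$$\nu(g-2\nu)\le h\le\nu g.\tag{3.1}$$

Moreover $0\le h(u-h'(u))\le h(u)-\frac12\|h'(u)\|^2$. These facts prove (i).

(ii) Let $u'\in B(u,2\nu)$ and $j>k$. If $\|u\|\le3$, then $|\langle v_j,u'\rangle|$ and $|\langle v_k,u'\rangle|$ are at most $5\nu$, while $a_j\le a_k-10\nu$. So the $j$-th term at $u'$ does not exceed the $k$-th. If $\|u\|>3$, the $j$-th term is at most $a+\|u'\|\le2\|u'\|-1$. In both cases locality applies.

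(iii) If $\|u\|\le3$, then $g(u)-2\nu\ge a_N-5\nu\ge5a/8$, so $h(u)\ge5\delta$. If $\|u\|>3$, then $h(u)\ge\nu(\|u\|+1)$, and $\nu\ge5\delta$. In both cases convexity gives $\|h'(u)\|\ge h(u)/\|u-\bar u\|\ge\delta$. Finally, $\langle v,u\rangle\le\sqrt N\nu\|u\|\le\|u\|/120$.

(iv) By (3.1), $g(u)\le a/8+2\nu\le a/4$. Hence $\|u\|\le2/3$ and $\langle v_j,u\rangle\ge a/4$ for all $j$. Thus $\langle v,u\rangle\ge\sqrt Na/4=1/12$. □

A family of problems indexed by frames is called *hidden* if there are Borel maps $O_1,\dots,O_N$ such that the answer at every point $x$ of level $k$ equals $O_k(x,v_1,\dots,v_k)$. The next argument is standard [17, 6].

**Lemma 3.6.** *For every hidden family and every method there is a frame for which, with probability at least $3/4$, the first $N$ queries are all uninformed.*

*Proof.* Draw the frame uniformly from an $m$-dimensional subspace, independently of the seed. Let $\tilde x_k=(\tilde s_k,\tilde u_k)$ be the queries made when the $i$-th answer is replaced by $O_i(\tilde x_i,v_1,\dots,v_i)$ for every $i$. Then $\tilde x_k$ depends only on the seed and on $v_1,\dots,v_{k-1}$.

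Conditionally on these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $m-N$. By Chebyshev's inequality, $|\langle v_j,\tilde u_k\rangle|>\nu\|\tilde u_k\|$ has probability at most $\nu^{-2}/(m-N)$. There are at most $2N^2$ pairs $(j,k)$. So for large $m$, with probability at least $3/4$, each $\tilde x_k$ with $k\le N$ has level $k$. On this event, induction shows that the true queries are the $\tilde x_k$. Fubini's theorem provides the frame. □

### 3.2 Hard problems

By Lemma 3.6, it suffices to find hidden families whose residual is large at all uninformed points. The first example uses the fact that multiplying $c$ by a small constant reduces the Lipschitz constant of $c'$ without changing any half-space $C(x)$.

**Example 3.7.** Let $F:=0$ and $c(s,u):=h(u)-\delta$. The point $(0,\bar u)$ is a solution, so the problem belongs to $\mathcal P(M,q)$. The family is hidden by Lemma 3.5(ii). At an uninformed point, Lemma 2.3(i) gives

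$$R(x)\ge\frac{4\delta}{2\nu}=\frac1{12\sqrt N}.$$

**Example 3.8.** Let

$$c(s,u):=h(u)+16\delta s-8\delta.\tag{3.2}$$

Then $0\in C$ and $\|c'\|\ge16\delta$. The point $x^*=(1/2,\bar u)$ maximizes $s$ on $C$ and has norm less than $1$. Suppose $x$ is uninformed and $F(x)=(-\phi,0)$ with $\phi>0$. For the multiplier $\eta$ in Lemma 2.3(i), we have $|16\delta\eta-\phi|\le R(x)$ and $\eta\delta\le\eta\|h'(u)\|\le R(x)$. Hence

$$R(x)\ge\phi/17.\tag{3.3}$$

Now let $N\ge\sqrt M$ and $\beta:=(\sqrt M/N)^{1/q}\le1$. Take $F$ constant with $\phi=\beta^2/180$. Then $x^*$ is a solution and $\phi^q\le16M\delta$. We obtain a hidden family in $\mathcal P_0(M,q)$ with $R\ge\beta^2/3060$ at uninformed points.

The next example is a version of the known $1/N$ bound for unconstrained problems [20, 14]. Thresholds and a radial projection are used in the same way in [11].

**Example 3.9.** Let $c:=-1$, so that $C=\mathcal H$ and $R=\|F\|$. Let $\Pi$ be the projection onto the unit ball of $\ell^2$, let $\chi(t):=\min\{[t-\nu]_+,a\}$, and put

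$$W(u):=av_1+\sum_{j<N}\chi(\langle v_j,\Pi u\rangle)v_{j+1},\qquad F(s,u):=\tfrac12\big(s,\ u-W(u)\big).$$

The map $W$ is nonexpansive, satisfies $\|W\|\le1/3$, and fixes $\sum_{j\le N}(a-(j-1)\nu)v_j$. So the problem lies in $\mathcal P_0(M,q)$. At a point of level $k$ the terms with $j\ge k$ vanish, so the family is hidden.

Let $x$ be uninformed. If $\|u\|>1$, then $R(x)\ge1/3$. Otherwise put $t_j:=\min\{\langle v_j,u\rangle,a\}$ and $e_j:=|\langle v_j,u-W(u)\rangle|$. Then

$$t_1\ge a-e_1,\qquad t_{j+1}\ge t_j-\nu-e_{j+1}\quad(j<N),\qquad t_N\le\nu.$$

Hence $\sum_{j\le N}e_j\ge a-N\nu=39a/40$. By the Cauchy–Schwarz inequality, $R(x)\ge1/(7N)$.

In Example 3.8, the boundary condition forces $F$ to be small everywhere. We now make $F$ of size $r$ in the region that the method can explore, but only of size about $r^2$ on $C$. The idea is that a slope $r$, acting over a length of about $r$, can be overtaken by a slope of about $r^2$ acting over a unit length in the hidden direction $v$. A hyperbolic cosine in the constraint keeps the residual large wherever $F$ is small or is balanced by $c'$.

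**Lemma 3.10.** *Put $b:=3+\ln(4/\delta)$. Suppose that $r>0$ and $\Gamma:=60br^2$ satisfy*

$$\delta\le r^2,\qquad r\le\frac1{60b},\qquad\Gamma^q\le\frac{M\delta}4.\tag{3.4}$$

*Then $\mathcal P(M,q)$ contains a hidden family, with $F$ the gradient of a convex function, such that $R\ge r/4$ at all uninformed points.*

*Proof.* Choose $S>0$ with $\frac\delta2\cosh(S/r)=r^2$. Then $e^{S/r}\le4/\delta$, so $S+3r\le br$. Let $\varphi(s):=\frac\delta2\cosh(s/r)$ for $|s|\le S$, and extend $\varphi$ to $\mathbb R$ by its tangent lines at $\pm S$. This function is convex, $\varphi'$ is $1$-Lipschitz, and

$$|\varphi'|\le\varphi/r\ \text{ on }\mathbb R,\qquad\varphi(s)\ge r^2/3\ \text{ for }|s|\ge S-r.\tag{3.5}$$

The second inequality holds because $\ln\varphi$ is $1/r$-Lipschitz and $\varphi\ge r^2$ for $|s|\ge S$. Define

$$c(s,u):=h(u)+\varphi(s)-\delta,$$

$$f(s,u):=\max\Big\{0,\ \ r(s+S),\ \ \Gamma(\|u\|-2),\ \ \Gamma\big(\langle v,u\rangle-\tfrac1{20}\big)\Big\}.$$

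Since $\Gamma\le r\le1/60$, the convex function $f$ is $r$-Lipschitz. Let $F:=f_1'$ be the gradient of its envelope with parameter $1$. Then Assumption 3.2 holds, and $F(x)$ is determined by $f$ on $B(x,r)$.

*The problem lies in $\mathcal P(M,q)$.* Let $x=(s,u)\in C$. Then $\varphi(s)\le\delta$ and $h(u)\le\delta$. Hence $|s|\le2r$, $\|u\|\le2/3$ and $\langle v,u\rangle\ge1/12$. In particular, $C\subseteq B(0,1)$. For $(s',u')\in B(x,r)$ we have $\|u'\|<2$ and

$$\Gamma\big(\langle v,u'\rangle-\tfrac1{20}\big)\ge\frac{\Gamma}{60}=br^2\ge r(S+3r)\ge r(s'+S).$$

So $f$ equals its last term on $B(x,r)$, and therefore $F=(0,\Gamma v)$ on $C$.

Since $c(0,\bar u)=-\delta/2$, the set $C$ is nonempty. It is weakly compact, so $\langle v,u\rangle$ attains its minimum on $C$, and Assumption 3.1 holds. For $x\in\partial C$, convexity gives

$$\|c'(x)\|\ge\frac{\delta/2}{\|x-(0,\bar u)\|}\ge\frac\delta4.$$

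Assumption 3.3 now follows from (3.4).

*The family is hidden.* Let $x$ be uninformed and $(s',u')\in B(x,r)$. If $\|u\|\le3$, then $\langle v,u'\rangle\le\frac1{40}+\frac1{60}<\frac1{20}$, so the last term of $f$ is negative. If $\|u\|>3$, then

$$\langle v,u'\rangle-\tfrac1{20}\le\|u\|/120\le\|u'\|-2.$$

In both cases the last term can be deleted on $B(x,r)$. Hence $F(x)$ does not depend on the frame. Lemma 3.5(ii) handles $c$ and $c'$.

*The residual is large.* Let $x$ be uninformed and put $A:=h(u)+\varphi(s)$. Since $h(u)\ge5\delta$, we have $c(x)\ge4A/5$.

If $\|h'(u)\|\le2A/r$, then $\|c'(x)\|\le3A/r$ by (3.5). Lemma 2.3(i) gives $R(x)\ge4r/15>r/4$.

Suppose instead that $\|h'(u)\|>2A/r$. Then $\|u\|<1$, since otherwise $\|h'(u)\|\le2\nu\le4h(u)\le2A/r$. Also $|s|<S-r$, since otherwise

$$\|h'(u)\|\overset{(a)}{\le}\sqrt{2h(u)}\le\frac{h(u)}r+\frac r2\overset{(b)}{\le}\frac{h(u)}r+\frac{3\varphi(s)}{2r}\le\frac{2A}r,$$

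where (a) is Lemma 3.5(i) and (b) uses (3.5). Therefore $f$ equals its second term on $B(x,r)$, and $F(x)=(r,0)$. For the multiplier $\eta$ in Lemma 2.3(i),

$$R(x)\ge|r+\eta\varphi'(s)|,\qquad R(x)\ge\eta\|h'(u)\|\ge2\eta|\varphi'(s)|.$$

Hence $r\le\frac32R(x)$, which completes the proof. □

### 3.3 The lower bound theorem

**Theorem 3.11.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $M,q\ge1$, let $N\ge\sqrt M$ be an integer, and put $\beta:=(\sqrt M/N)^{1/q}$. For every method on $\mathbb R\times\ell^2$:*

(i) *there is a problem in $\mathcal P(M,q)$, with $F$ the gradient of a convex function, on which with probability at least $3/4$*

$$\min_{k\le N}R(x_k)\ge\kappa\max\Big\{\frac1{\sqrt N},\ \frac\beta{\sqrt{\ln(2N)}}\Big\};$$

(ii) *there is a problem in $\mathcal P_0(M,q)$ on which with probability at least $3/4$*

$$\min_{k\le N}R(x_k)\ge\kappa\max\Big\{\frac1N,\ \beta^2\Big\}.$$

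*Proof.* By Lemma 3.6, it is enough to give a hidden family for each of the four terms. Examples 3.7, 3.8 and 3.9 give the terms $N^{-1/2}$, $\beta^2$ and $N^{-1}$.

For the remaining term, put $r:=\beta/(900\sqrt b)$ and note that $b\le18\ln(2N)$. Then $\Gamma=\beta^2/13500$, so

$$\Gamma^q\le\frac{M}{13500N^2}\le\frac{M\delta}4.$$

If the other two conditions in (3.4) hold, Lemma 3.10 gives the bound $r/4$. If $r^2<\delta$, Example 3.7 gives the bound $1/(12\sqrt N)>r$. If $r>1/(60b)$, then $\beta>15/\sqrt b$, and Example 3.8 gives the bound $\beta^2/3060>r$. In these three families $F$ is the gradient of a convex function. □

## 4 A Nearly Optimal Algorithm

In this section $\mathcal H$ is any real Hilbert space. We first describe an inner loop. Its data are a monotone $L$-Lipschitz mapping $E$, a known continuous convex function $\rho$, and a number $\Lambda>0$. We use only $(E,L)=(F,1)$ and $(E,L)=(0,0)$. Put

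$$\Psi:=\Lambda[c]_++\rho,\qquad\Psi_m(y):=\Lambda\big[c(m)+\langle c'(m),y-m\rangle\big]_++\rho(y).$$

By Assumption 3.2,

$$\Psi_m(y)\le\Psi(y)\le\Psi_m(y)+\tfrac\Lambda2\|y-m\|^2.\tag{4.1}$$

**Algorithm 4.1** (Inner loop $\mathcal A(z_1;E,\rho,\Lambda,T)$).

**Initialization:** Set $\bar y_0=z_1$, $\gamma=1/(LT+2\Lambda)$, $\gamma_k=k\gamma$ and $\alpha_k=2/(k+1)$.

**Iterative Steps:** For $k=1,\dots,T$, compute

$$\begin{aligned}m_k&=(1-\alpha_k)\bar y_{k-1}+\alpha_kz_k,\\ y_k&=\arg\min_y\big\{\gamma_k\langle E(z_k),y\rangle+\gamma_k\Psi_{m_k}(y)+\tfrac12\|y-z_k\|^2\big\},\\ z_{k+1}&=y_k+\gamma_k(E(z_k)-E(y_k)),\\ \bar y_k&=(1-\alpha_k)\bar y_{k-1}+\alpha_ky_k.\end{aligned}$$

Return $\bar y_T$.

Each iteration uses at most three queries, at $m_k$, $z_k$ and $y_k$.

**Lemma 4.2.** *Let $p\in\mathcal H$ and $Q(y):=\langle E(p),y-p\rangle+\Psi(y)-\Psi(p)$. Then*

$$Q(\bar y_T)\le\frac{LT+2\Lambda}{T^2}\|z_1-p\|^2.$$

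*If $E=0$ and $p$ minimizes $\Psi$, then also $\|\bar y_T-p\|\le\|z_1-p\|$.*

*Proof.* Let $D_k:=\langle E(y_k),y_k-p\rangle+\Psi_{m_k}(y_k)-\Psi_{m_k}(p)$. We have $\bar y_k-m_k=\alpha_k(y_k-z_k)$. So (4.1), the convexity of $\Psi_{m_k}$ and the monotonicity of $E$ give

$$Q(\bar y_k)\le(1-\alpha_k)Q(\bar y_{k-1})+\alpha_kD_k+\tfrac\Lambda2\alpha_k^2\|y_k-z_k\|^2.$$

Multiplying by $\gamma k(k+1)$, we get

$$\begin{aligned}\gamma k(k+1)Q(\bar y_k)-\gamma(k-1)kQ(\bar y_{k-1})&\le2\gamma_kD_k+2\gamma\Lambda\|y_k-z_k\|^2\\&\overset{(c)}{\le}\|z_k-p\|^2-\|z_{k+1}-p\|^2,\end{aligned}$$

where (c) uses Lemma 2.5 and $\gamma_k^2L^2+2\gamma\Lambda\le\gamma(LT+2\Lambda)=1$. Summation gives

$$\gamma k(k+1)Q(\bar y_k)+\|z_{k+1}-p\|^2\le\|z_1-p\|^2,\quad k\le T.$$

This proves the first assertion. Under the hypotheses of the second, $Q\ge0$ and $y_k=z_{k+1}$. So every $y_k$, and hence $\bar y_T$, lies in $B(p,\|z_1-p\|)$. □

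The main algorithm first looks for a point where both $F$ and the distance to $C(x)$ are small. If this search fails, then $F$ is bounded away from zero on the relevant part of $C$. Condition (1.3) then gives an error bound, which is used to reach $C$.

**Algorithm 4.3.**

**Initialization:** Given $\varepsilon\in(0,1]$, set

$$G=\frac{\varepsilon^2}{128},\quad\theta=\frac{G^q}M,\quad\tau=\frac\varepsilon3,\quad\Lambda=M\tau^{1-q},\quad\zeta=\frac{(\tau/2)^q}{2M}.$$

If $c(0)\le0$, set $\hat z=0$ and go to **Step 3**.

**Step 1.** Set $z=0$ and repeat the following $\lceil256/\varepsilon^2\rceil$ times.

- If $\operatorname{dist}(z,C(z))>\varepsilon/2$, replace $z$ by $P_{C(z)}(z)$.
- Otherwise, if $\|F(z)\|>\varepsilon/2$, replace $z$ by $z-\frac12F(z-\frac12F(z))$.
- Otherwise return $z$.

**Step 2.** Reset $z=0$. For $j=0,\dots,\lceil\log_2(3/\theta)\rceil-1$, replace $z$ by $\mathcal A(z;0,0,1,T_j)$, where $T_j=\lceil2\sqrt{2^{-j}/\theta}\rceil$. Set $\hat z=z$ if $c(z)\le0$, and $\hat z=2P_{C(z)}(z)-z$ otherwise.

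**Step 3.** If $R(\hat z)\le\varepsilon$, return $\hat z$. Otherwise put

$$\rho(y)=\tau\|y-\hat z\|+\tfrac\tau2\|y-\hat z\|^2,\qquad T=\lceil16/\tau+6\sqrt{\Lambda/\tau}\rceil.$$

Starting from $x=\hat z$, replace $x$ by $\mathcal A(x;F,\rho,\Lambda,T)$ a total of $\lceil\log_2(1/\zeta)\rceil$ times. Return $x$.

In the next three lemmas, Assumptions 3.1–3.3 are in force.

**Lemma 4.4.** *A point returned in Step 1 has $R\le\varepsilon$. If Step 1 ends without returning a point, then $\|c'\|\ge\theta$ on $\partial C\cap B(0,2)$.*

*Proof.* The first assertion is Lemma 2.3(ii). Suppose that some $p\in C\cap B(0,2)$ has $\|F(p)\|\le G$. We show by induction that every replacement lowers $\|z-p\|^2$ by more than $\varepsilon^2/64$. In particular, $\|z-p\|\le2$ throughout.

For a projection this holds because $p\in C(z)$. For the other replacement, put $y:=z-\frac12F(z)$ and $t:=\|y-z\|>\varepsilon/4$. Lemma 2.5 with $\Phi=0$ and $\gamma=1/2$, together with monotonicity, gives

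$$\|z^+-p\|^2\le\|z-p\|^2-\tfrac34t^2+G(2+t)\le\|z-p\|^2-\tfrac14t^2.$$

This proves the claim. Since initially $\|z-p\|^2\le4$, Step 1 must return a point.

Consequently, if no point is returned, then $\|F\|>G$ on $C\cap B(0,2)$. Condition (1.3) gives the conclusion. □

**Lemma 4.5.** *If Step 3 is reached, then $\hat z\in C$ and $\|\hat z-x^*\|\le1$.*

*Proof.* We may assume that Step 2 was executed. Let $z\in B(x^*,1)\setminus C$, $p:=P_C(z)$ and $d:=\|z-p\|$. Then $p\in\partial C\cap B(0,2)$, so $\|c'(p)\|\ge\theta$ by Lemma 4.4. Hence $z-p$ is a positive multiple of $c'(p)$, and convexity gives

$$\theta d\le c(z)\le\|c'(z)\|\,d.\tag{4.2}$$

By the second assertion of Lemma 4.2, every $z$ in Step 2 lies in $B(x^*,1)$. Suppose that $\operatorname{dist}(z,C)\le2^{-j}$ before stage $j$, as is true for $j=0$. Lemma 4.2 with $p=P_C(z)$ shows that the next point $z^+$ satisfies

$$[c(z^+)]_+\le2\cdot4^{-j}/T_j^2\le\theta\,2^{-j-1}.$$

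By (4.2), $\operatorname{dist}(z^+,C)\le2^{-j-1}$. So the final $z$ is within $\theta/3$ of $C$.

If this $z$ is feasible, we are done. Otherwise (4.2) gives $\|c'(z)\|\ge\theta$ and $c(z)\le\|c'(z)\|^2/3$. Since $\hat z=z-2c(z)c'(z)/\|c'(z)\|^2$, we obtain

$$c(\hat z)\le-c(z)+\frac{2c(z)^2}{\|c'(z)\|^2}\le0.$$

Finally, $2P_{C(z)}-I$ is nonexpansive and fixes $x^*$, so $\|\hat z-x^*\|\le1$. □

**Lemma 4.6.** *The point returned in Step 3 has $R\le\varepsilon$.*

*Proof.* We may assume that $R(\hat z)>\varepsilon$. The operator $F+\partial\rho+N_C$ is maximal monotone and strongly monotone, so it has a zero $p$ [1]. Write

$$F(p)+w+\xi=0,\qquad w\in\partial\rho(p),\quad\xi\in N_C(p).$$

We first show that $p\ne\hat z$. If $p=\hat z$, then $\|w\|\le\tau$. If $p$ is an interior point, or if $c'(p)\neq0$, Lemma 2.3 gives $R(p)\le\tau$. In the remaining case $p\in\partial C$ and $c'(p)=0$, so $F(p)=0$ by (1.3) and $R(p)=0$. Each case contradicts $R(\hat z)>\varepsilon$.

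Thus $w$ is a positive multiple of $p-\hat z$, of norm $\tau(1+\|p-\hat z\|)$. Monotonicity of $F+N_C$ gives $\langle w,p-x^*\rangle\le0$. It follows that $\|p-\hat z\|\le\|x^*-\hat z\|\le1$ and $\tau\le\|w\|\le2\tau$. Because $\hat z\in C$, we have $\langle\xi,w\rangle\ge0$. Hence

$$\|F(p)\|^2\ge\|w\|^2+\|\xi\|^2.\tag{4.3}$$

If $p\in\partial C$, then (1.3) and (4.3) give $M\|c'(p)\|\ge\tau^{q-1}\|F(p)\|>0$. So $\xi=\eta c'(p)$ with $0\le\eta\le\Lambda$. If $p$ is an interior point, the same holds with $\eta=0$. In both cases $-F(p)\in\partial\Psi(p)$, and therefore $Q(y)\ge\frac\tau2\|y-p\|^2$.

By Lemma 4.2, each call of the inner loop multiplies $\|x-p\|^2$ by at most

$$\frac2{\tau T}+\frac{4\Lambda}{\tau T^2}\le\frac18+\frac19<\frac14.$$

The returned point thus satisfies $\|x-p\|\le\zeta$. Note that $\zeta\le\tau/4$ and $\Lambda\zeta\le\tau/4$.

If the segment $[p,x]$ misses $\partial C$, then $\xi=0$ and $x\in C$. In this case $R(x)\le\|F(x)\|\le2\tau+\zeta\le\varepsilon$.

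Otherwise the segment contains a point $p'\in\partial C$. By (4.3), $\|F(p')\|\ge\tau/2$, so $\|c'(p')\|\ge2\zeta$ and $\|c'(x)\|\ge\zeta$. Since $c(p')=0$,

$$|c(x)|\le\zeta(\|c'(x)\|+\zeta)\le2\zeta\|c'(x)\|.$$

Lemma 2.3(iii) now gives $R(x)\le\|w\|+(1+\Lambda)\zeta+2\zeta\le3\tau=\varepsilon$. □

**Theorem 4.7.** *Let $M,q\ge1$ and $\varepsilon\in(0,1]$. On every problem in $\mathcal P(M,q)$, Algorithm 4.3 returns a point with $R\le\varepsilon$ after at most*

$$K_q\big(\varepsilon^{-2}+\sqrt M\,\varepsilon^{-q}\ln(2M)\big)$$

*queries, where $K_q$ depends only on $q$. On $\mathcal P_0(M,q)$ it uses at most*

$$K_q\big(\varepsilon^{-1}+\sqrt M\,\varepsilon^{-q/2}\big)\ln(2M/\varepsilon)$$

*queries.*

*Proof.* Correctness follows from Lemmas 4.4–4.6. Step 1 uses $O(\varepsilon^{-2})$ queries. Step 2 uses $O(\sum_jT_j)=O(\theta^{-1/2})=O(\sqrt M\varepsilon^{-q})$ queries. Since $\Lambda/\tau=M\tau^{-q}$, the cost of Step 3 obeys the second displayed bound, and only this step is executed on $\mathcal P_0(M,q)$. The second bound is at most a constant multiple of the first, because $\ln(1/\varepsilon)\le\varepsilon^{-1/2}$. □

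## 5 Weakening the Boundary Condition

Let $\mathcal H=\mathbb R\times\ell^2$. Define $\mathcal N(\varepsilon)$ as the least $N$ for which some method achieves $\min_{k\le N}R(x_k)\le\varepsilon$ with probability at least $1/2$ on every problem in $\mathcal P(M,q)$. Define $\mathcal N_0(\varepsilon)$ in the same way for $\mathcal P_0(M,q)$.

**Corollary 5.1.** *Let $M,q\ge1$ and $0<\varepsilon<\kappa/4$. With implied constants depending only on $q$,*

$$\varepsilon^{-2}+\frac{\sqrt M\,\varepsilon^{-q}}{\ln^{q/2}(M/\varepsilon)}\ \lesssim\ \mathcal N(\varepsilon)\ \lesssim\ \varepsilon^{-2}+\sqrt M\,\varepsilon^{-q}\ln(2M),$$

$$\varepsilon^{-1}+\sqrt M\,\varepsilon^{-q/2}\ \lesssim\ \mathcal N_0(\varepsilon)\ \lesssim\ \big(\varepsilon^{-1}+\sqrt M\,\varepsilon^{-q/2}\big)\ln(M/\varepsilon).$$

*In particular, for fixed $M$ and $q$, we have $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-2})$ if $q\le2$, while $\varepsilon^2\mathcal N(\varepsilon)\to+\infty$ as $\varepsilon\to0$ if $q>2$.*

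*Proof.* The upper bounds are Theorem 4.7, and they imply $\ln(2\mathcal N(\varepsilon))\lesssim\ln(M/\varepsilon)$. For $N=\lceil\sqrt M\rceil$ we have $\beta^2\ge1/4$, so Theorem 3.11(ii) gives $\mathcal N(\varepsilon)\ge\mathcal N_0(\varepsilon)>\sqrt M$. We may therefore apply Theorem 3.11(i) with $N=\mathcal N(\varepsilon)$ and Theorem 3.11(ii) with $N=\mathcal N_0(\varepsilon)$. Solving for $N$ gives the lower bounds. □

The next two examples treat other natural changes to (1.2). They use the notation of Section 3.1.

**Example 5.2** (Removing the condition). Take $c$ from (3.2) and $F:=(-1,0)$. Assumptions 3.1 and 3.2 hold, the origin is feasible, and $c$ takes negative values. By (3.3) and Lemma 3.6, for every method and every $N$, some such problem has $\min_{k\le N}R(x_k)\ge1/17$ with probability at least $3/4$. So no uniform rate exists if (1.2) is replaced by Slater's condition alone.

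**Example 5.3** (Imposing the condition only at solutions). The proof of [23, Theorem 3.8] uses (1.2) only at a solution. Its rate thus survives this weakening, but the gain from a feasible starting point is lost.

To see this, take $c$ from (3.2) and $F(s,u):=(s-\frac12,0)$. Assumptions 3.1 and 3.2 hold, $0\in C$, and $F$ vanishes at every solution. Let $x$ be uninformed. If $s\le3/8$, then (3.3) gives $R(x)\ge1/136$. If $s>3/8$, then $c(x)\ge3\delta$ and $\|c'(x)\|\le2\nu+16\delta\le3\nu$, so $R(x)\ge1/(24\sqrt N)$. By Lemma 3.6, the optimal rate on this class, for fixed $M$, is $\Theta(N^{-1/2})$ even from a feasible point.

**Remark 5.4.** In Example 3.7, Lemma 3.5(iii) and (iv) show that every uninformed point is at distance at least $1/20$ from $C$. Hence the residual $\|x-P_C(x-F(x))\|$ has no uniform rate on $\mathcal P(M,1)$, and it cannot replace the half-space residual in [23, Theorem 3.8]. A related obstruction for simple bilevel problems appears in [21].

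**Remark 5.5.** Our lower bounds concern estimates that are uniform over a class, as [23, Theorem 3.8] is. The hard problem depends on $N$ and on the method. A single problem with bounded $C$ that satisfies Assumptions 3.2 and 3.3 also satisfies (1.2) for some $M'$. Indeed, either $F$ vanishes on $\partial C$, or $c$ takes a negative value and $\|c'\|$ is bounded away from zero on $\partial C$. For $q>1$, however, this $M'$ is not controlled by $M$ and $q$.

## 6 Conclusion

In the infinite-dimensional worst case, the residual rate of the relaxation inertial projection algorithm is optimal among all first-order methods. A suitable algorithm keeps this rate when the boundary condition is relaxed to (1.3) with $q\le2$, and no algorithm keeps it for $q>2$. For fixed $M$ and $q$, a feasible starting point squares the optimal rate up to logarithmic factors. This gain disappears if the boundary condition is imposed only at solutions. The logarithmic gaps in Corollary 5.1 remain open.
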